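# Weighted Correlation Clustering in Optimally Many Parallel Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Unweighted correlation clustering has a constant approximation in a constant number of rounds of massively parallel computation (MPC) with sublinear memory per machine. Cohen-Addad et al. (2021), who proved this, asked for an algorithm for the weighted problem. We determine its round complexity as a function of the range of the weights. If all weights have magnitude between $1$ and $W$, where $W$ is at most a small power of the number $n$ of vertices, we compute an $O(\log W)$-approximation in $O(\log W)$ rounds. This ratio is the best known even for sequential polynomial-time algorithms. The number of rounds is optimal under the one-versus-two-cycles conjecture, which we show implies that even a $W^{1-\varepsilon}$-approximation needs $\Omega(\log W)$ rounds. For arbitrary weights, the same bounds hold with $W$ replaced by the largest cluster size $s$ of the solution we compete with. If $W$ or $s$ is at most $2^{(\log n)^{1/5}}$ and local computation is unrestricted, the ratio drops to an absolute constant.

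## 1 Introduction

Evidence that two objects are similar usually comes with a strength. *Correlation clustering* (Bansal et al., 2004) records this evidence as a signed weight on each pair of vertices. A clustering pays for every positive pair that it separates and every negative pair that it keeps together, and the goal is to minimize the total weight paid.

With arbitrary weights the problem is equivalent to multicut, and the best known ratio is $O(\log n)$ (Charikar et al., 2005; Demaine et al., 2006). When all magnitudes lie between $1$ and $W$, Jafarov et al. (2020) obtain an $O(\log W)$-approximation by rounding a linear program, and they show a matching integrality gap. This setting contains the LambdaCC objective for community detection (Veldt et al., 2018), in which edges weigh $W$ and non-edges weigh $-1$. Clusters of bounded size were studied by Puleo & Milenkovic (2015). Recent sequential work treats weights in a fixed range (García-Soriano & Schohn, 2026) and weights that form a pseudometric (Fan et al., 2026).

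The theory of parallel algorithms has concentrated on weights $\pm1$. Cohen-Addad et al. (2021) gave a constant approximation in $O(1)$ rounds with sublinear memory per machine. The ratio was later lowered to $3+\varepsilon$ (Behnezhad et al., 2022) and then below $2$ (Cohen-Addad et al., 2024). Running these algorithms on the signs alone gives an $O(W)$-approximation. At the other end, the parallel hierarchical decompositions of Agarwal et al. (2024) lead to a ratio and a round count that are both polylogarithmic in $n$. The large-scale algorithms used for LambdaCC are heuristics (Shi et al., 2021). This leaves the question raised at the end of Cohen-Addad et al. (2021), which we phrase quantitatively: *how many rounds does it take to use the weights as well as a sequential algorithm does?* We show that the answer is $\Theta(\log W)$.

**The MPC model.** The input is spread over machines with $O(n^\delta)$ words of memory each, for an arbitrary constant $\delta\in(0,1)$ (Karloff et al., 2010). In one round a machine computes locally and then sends and receives $O(n^\delta)$ words. The model does not charge for local computation, but ours takes polynomial time unless we say otherwise. Lower bounds rest on the *one-versus-two-cycles conjecture* (see Yaroslavtsev & Vadapalli, 2018). It states that polynomially many such machines need $\Omega(\log n)$ rounds to distinguish an $n$-cycle from two $n/2$-cycles with probability $2/3$.

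**Our contribution.** An instance is *$W$-bounded* if every pair has an integer weight of magnitude between $1$ and $W$. Rounding real weights to integers loses a factor of $2$. The input lists $m$ pairs, and all other pairs have one common negative weight. Below, $c>0$ is a small absolute constant.

**Theorem 1.1.** *Let $2\le W\le n^{c\delta}$. There is an MPC algorithm that, with high probability, computes an $O(\log W)$-approximate clustering of a $W$-bounded instance in $O(\log W)$ rounds. It uses total memory $(m+n)W^{O(1)}\log n$.*

*If $W\le 2^{(\log n)^{1/5}}$ and local computation is unrestricted, the ratio can be made an absolute constant, in $O(\log W)$ rounds and total memory $(m+n)n^{o(1)}$.*

The theorem of Cohen-Addad et al. (2021) is the case of constant $W$. Our second result allows arbitrary weights, including missing pairs. Let $\mathrm{OPT}_s$ be the least cost of a clustering whose clusters have at most $s$ vertices.

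**Theorem 1.2.** *Let $2\le s\le n^{c\delta}$. There is an MPC algorithm that, given $m$ pairs with arbitrary weights, with high probability computes a clustering of cost $O(\log s)\cdot\mathrm{OPT}_s$ in $O(\log s)$ rounds. Its clusters have at most $2s$ vertices, and it uses total memory $O(m+ns^{O(1)})\log n$.*

*If $s\le 2^{(\log n)^{1/5}}$ and local computation is unrestricted, the cost can be made $O(\mathrm{OPT}_s)$, in $O(\log s)$ rounds and total memory $(m+n)n^{o(1)}$.*

**Theorem 1.3.** *Assume the one-versus-two-cycles conjecture and fix $\varepsilon\in(0,1)$. Let $W$ and $s$ lie between a sufficiently large constant and $n^\delta$. With polynomially many machines and success probability $2/3$, a $W^{1-\varepsilon}$-approximation for $W$-bounded instances requires $\Omega(\log W)$ rounds. Likewise, achieving cost $s^{1-\varepsilon}\cdot\mathrm{OPT}_s$ requires $\Omega(\log s)$ rounds.*

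So any polynomial improvement over ignoring the weights costs $\Omega(\log W)$ rounds, and that many rounds already give the sequential ratio. To our knowledge, no earlier algorithm in this regime has a ratio polylogarithmic in $W$ and a round count independent of $n$.

**Techniques and Roadmap.** Cohen-Addad et al. (2021) compare the neighborhoods of adjacent vertices, and their clusters have constant diameter. With weights, a good cluster can be a path of length $\sqrt W$, and the ball of that radius is far too large for a machine. Random walks can follow such a path, but using them directly loses a square root, as in Cheeger's inequality.

We remove this loss by iteration. Our core routine partitions a graph into small sets. Given a partition that cuts $y$ times more than our target, it splits the sets into pieces that are safe to contract, and contracts them. Random walks in the contracted graph then produce small, overlapping *containers*. We prove that a good solution lies inside the containers, and we find a comparable one by minimum cuts. This replaces $y$ by $y^{0.9}$. The pieces are recomputed from the original graph each time, so the losses from contraction do not multiply. The walks take about $\log y$ rounds and the minimum cuts about $\log s/\log y$ rounds. Both series are geometric, and each sums to $O(\log s)$.

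Several ingredients adapt known ideas:

- The contraction step uses the duality between distances and congestion of Räcke (2008). It is a randomized analogue of the boundary-linked decompositions of Goranci et al. (2021).
- That a walk stays in a small set with inverse polynomial probability is the idea behind Arora et al. (2010), Oveis Gharan & Trevisan (2012) and Kwok & Lau (2012). Fan et al. (2026) use constant-length walks to find the pairs that may share a cluster.
- The entropy argument follows Benjamini et al. (2015), and the correlated sampling follows Kleinberg & Tardos (2002).
- The covering step combines parallel set cover (Berger et al., 1994) with the monotonicity argument of Topkis (1978).

Section 3 presents the core routine and proves Theorem 1.2. Section 4 deduces Theorem 1.1, where clusters may be much larger than a machine. Section 5 proves Theorem 1.3.

## 2 Preliminaries

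Weights are integers of $O(\log n)$ bits. We write $w^+$ and $w^-$ for the positive and negative parts of the weights, both nonnegative. The positive pairs form a weighted graph $G=(V,E)$.

**Notation.** In a weighted graph $H$, we write $w(H)$ for the total weight, $E(S)$ for the edges inside a set $S$, and $\partial S$ for the weight of the edges leaving $S$. For a partition $\mathcal P$, $\mathrm{cut}_H(\mathcal P)$ is the weight of the edges between different sets. We identify a labeling $\lambda$ of the vertices with its partition into classes. It is an *$s$-labeling* if every class has at most $s$ vertices. Contraction merges parallel edges and removes loops. Logarithms are binary.

Sorting, prefix sums and grouping by key take $O(1)$ rounds (Goodrich et al., 2011). We use them without comment, for example to send each small set of a partition to one machine. Inside a machine we use the following results.

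**Fact 2.1.** *On $k$ vertices, each of the following can be computed in polynomial time.*

*(a) (Leighton & Rao, 1999; Garg et al., 1996.) Given edge lengths $\ell_e\ge0$ and $r>0$, a partition into sets of radius at most $r$, each around one of its own vertices, that cuts weight $O(\log k)\sum_e w_e\ell_e/r$.*

*(b) (Garg et al., 1996; Charikar et al., 2005; Demaine et al., 2006.) An $O(\log k)$-approximation for multicut, and for correlation clustering with arbitrary weights.*

*(c) (Even et al., 1999.) A partition into sets of at most $2s$ vertices that cuts at most $O(\log k)\cdot\mathrm{cut}(\lambda)$ for every $s$-labeling $\lambda$.*

Give each element $Y$ of a finite set an independent *clock* $T_Y$, exponentially distributed with mean $1$. A probability vector $a$ *selects* the element that minimizes $T_Y/a(Y)$.

**Fact 2.2.** *The vector $a$ selects $Y$ with probability $a(Y)$. Given this event, $T_Y$ has mean $a(Y)$. Two vectors $a,b$ select different elements with probability at most $\|a-b\|_1$.*

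*Proof.* The first two claims are standard properties of a minimum of exponentials. Let $\underline a$ and $\overline a$ be the coordinatewise minimum and maximum of $a$ and $b$. Both vectors select $Y$ if $T_Y/\underline a(Y)<T_Z/\overline a(Z)$ for all $Z\ne Y$. This has probability at least $\underline a(Y)/\|\overline a\|_1$. Summing over $Y$ gives $\|\underline a\|_1/\|\overline a\|_1\ge1-\|a-b\|_1$. ∎

## 3 Algorithm

This section proves a parallel counterpart of the sequential partitioning algorithms of Even et al. (1999) and Lee (2017).

**Theorem 3.1.** *Let $2\le s\le n^{c\delta}$. In $O(\log s)$ rounds and total memory $O(m)+ns^{O(1)}$, one can partition a weighted graph $G$ into sets of at most $2s$ vertices so that the expected cut is $O(\log s)\cdot\mathrm{cut}_G(\lambda)$ for every $s$-labeling $\lambda$.*

*If $s\le2^{O((\log n)^{1/5})}$ and local computation is unrestricted, the factor $O(\log s)$ in the cut can be replaced by $O(1)$, with total memory $O(m)+n^{1+o(1)}$.*

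In a weighted graph $Q$, let $\mu(X)$ be the weighted degree of a vertex $X$. The *lazy walk* $P$ stays at $X$ with probability $1/2$ and moves to $Y$ with probability $w(XY)/(2\mu(X))$. We ignore isolated vertices.

**Definition 3.2 (Containers).** Given $\eta\in[1/s,1]$, let $t=\lceil\eta^{-2}\log s\rceil$ and choose $\ell$ uniformly from $\{0,\dots,t-1\}$. From every vertex, sample $s^4$ independent lazy walks of length $\ell$. Walks from different vertices may be correlated. The *container* of $Y$ consists of all $X$ such that some walk from $X$ ends at $Y$ and some walk from $Y$ ends at $X$.

Each container has at most $s^4$ vertices, and each vertex lies in at most $s^4$ containers. A partition *fits* a family of containers if each of its sets is a single vertex or a subset of a container.

Our algorithm is Algorithm 1, where $y^*$ is a large constant. For a threshold $\theta$, let $G_\theta$ be the subgraph of edges of weight at least $\theta$.

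> **Algorithm 1** Small-Sets$(G,s)$
>
> 1. Put each vertex $v$ in the largest set of at most $s$ vertices that is the component of $v$ in some $G_\theta$. Set $y=2s^2$.
> 2. While $y\ge y^*$, set $x=y^{1/9}$ and perform the following *pass*.
>    - (a) Split the current sets into pieces by Lemma 3.4. Contract the pieces to obtain a graph $Q$.
>    - (b) Compute the containers of $Q$ with $\eta=x^{-3}$.
>    - (c) Run Algorithm 2 on $Q$ with the partition into singletons, $\Delta=s^4$, $g=x$ and $q=x^{-2}$.
>    - (d) Undo the contraction and apply Fact 2.1(c) to each resulting set. Replace $y$ by $y^{0.9}$.
> 3. Output the current partition.

Algorithm 2 takes a graph $H$, a partition $\mathcal P$, and any family of containers such that each vertex lies in at most $\Delta$ of them. Its parameters satisfy $g\ge2$ and $0<q\le1$.

> **Algorithm 2** Cover$(H,\mathcal P,\Delta,g,q)$
>
> 1. Let $F_0$ be the set of edges cut by $\mathcal P$, and let $J=\lceil\log_g\Delta\rceil$.
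> 2. For $j=0,\dots,J$, perform the following *batch*.
>    - (a) For each container $B$, let $S_B^j$ be the largest set $S\subseteq B$ that maximizes $h_j(S)=q\,w(F_j\cap E(S))-\partial S$.
>    - (b) Independently for each $B$, *buy* $S_B^j$ with probability $p_j=\min\{1,g^j/\Delta\}$.
>    - (c) Let $F_{j+1}$ consist of the edges of $F_j$ that lie inside no bought set.
> 3. Order the bought sets and assign each vertex to the first one that contains it. Group the remaining vertices according to $\mathcal P$.

The function $h_j$ is a modular function minus a weighted cut function. Hence it is supermodular, its largest maximizer is unique, and one minimum cut computation finds that maximizer.

### 3.1 Analysis

Fix an $s$-labeling $\lambda$ of $G$ and write $\Lambda=\mathrm{cut}_G(\lambda)$.

#### 3.1.1 Properties of the pieces

**Lemma 3.3.** *Line 1 of Algorithm 1 produces a partition of cut at most $(1+s^2)\Lambda$.*

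*Proof.* The components of the graphs $G_\theta$ form a laminar family, so the maximal ones of size at most $s$ form a partition. Consider a cut edge $uv$ inside a class $K$ of $\lambda$. For $\theta=w(uv)$, the component of $u$ in $G_\theta$ contains $v$, so it has more than $s$ vertices. It therefore contains an edge leaving $K$, which gives $w(uv)\le\partial K$. Each class contains at most $s^2/2$ edges, and $\sum_K\partial K=2\Lambda$. ∎

**Lemma 3.4.** *Consider a partition of cut $\Phi$ into sets of at most $2s$ vertices. Working on each set separately in polynomial time, one can split the sets into random pieces and choose a representative vertex in each piece, with the following guarantee. Let $Q$ be the contracted graph, and give each piece the label of its representative. This is an $s$-labeling of $Q$, and*
$$w(Q)\le3\Phi,\qquad \mathbb E[\mathrm{cut}_Q(\lambda)]\le O(\log s)\,\Lambda .$$

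*Proof.* A set $U$ with $\partial U=0$ is kept whole and becomes an isolated vertex. For any other set $U$, a *plan* consists of:

- a partition of $U$ into pieces that cuts weight at most $\partial U$ inside $U$;
- a representative in each piece;
- for each $v\in U$, a path in $G[U]$ from $v$ to its representative.

Each vertex $v$, lying in a piece $X$, sends $w(v,V\setminus X)$ units along its path. In total at most $3\partial U$ units are sent. Let $\mathrm{load}(e)$ be the amount that crosses edge $e$.

Take any lengths $\ell_e\ge0$ on $G[U]$ and let $L=\sum_ew_e\ell_e$. Fact 2.1(a) with $r=O(\log s)L/\partial U$ gives a partition of cut at most $\partial U$. (If $L=0$, use the connected components.) Routing along shortest paths gives a plan with
$$\sum_e\ell_e\,\mathrm{load}(e)\le3r\,\partial U\le\gamma\sum_e\ell_ew_e,\qquad\text{where }\gamma=O(\log s).$$

So the system "$\ell\ge0$, and $\sum_e\ell_e(\mathrm{load}(e)-\gamma w_e)\ge1$ for every plan" is infeasible, and we can find a violated constraint for any $\ell$. The ellipsoid method (Grötschel et al., 1988) thus produces polynomially many plans whose constraints are already infeasible. By Farkas' lemma, some distribution on these plans has $\mathbb E[\mathrm{load}(e)]\le\gamma w_e$ for every $e$. We compute it by linear programming and sample a plan.

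Then $w(Q)\le\Phi+\sum_U\partial U=3\Phi$. The representatives are distinct vertices, so each label is used at most $s$ times. Suppose an edge $uv$ joins pieces with different labels. Either $\lambda(u)\ne\lambda(v)$, or one endpoint is labeled differently from its representative. In the second case, the path of that endpoint crosses an edge cut by $\lambda$. So $\mathrm{cut}_Q(\lambda)$ is at most $\Lambda$ plus the load on the edges cut by $\lambda$. Its expectation is at most $(1+\gamma)\Lambda$. ∎

#### 3.1.2 Properties of the containers

The next lemma is where $n$ disappears from the bounds. Although the walks have length about $\eta^{-2}\log s$, the coefficient of $\mathrm{cut}_Q(\lambda)$ contains no logarithm.

**Lemma 3.5.** *For every $s$-labeling $\lambda$ of $Q$, there is a random partition $\mathcal K$ that fits the containers of Definition 3.2 and satisfies*
$$\mathbb E[\mathrm{cut}_Q(\mathcal K)]\le O(\eta)\,w(Q)+O(\eta^{-2})\,\mathrm{cut}_Q(\lambda).$$

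*Proof.* Let $\widetilde P$ be the walk obtained from $P$ by replacing every move to a different label with a step that stays put. Like $P$, it is reversible with respect to $\mu$. Let $a_X^i=\widetilde P^i(X,\cdot)$. This distribution is supported on at most $s$ vertices. Using fresh clocks, let $f(X)$ be the vertex selected by $a_X^\ell$.

*Neighbors usually select the same vertex.* Let $\mathsf H$ denote entropy in nats, and let $\mathsf H_i=\sum_X\mu(X)\mathsf H(a_X^i)$. Then $\mathsf H_0=0$ and $\mathsf H_t\le2w(Q)\ln s$.

Write $\widetilde P=(I+R)/2$. The chain $R$ is reversible, and $\mu(X)R(X,X')=w(XX')$ for distinct $X,X'$ with equal labels. We have
$$a_X^{i+1}=\sum_{X'}R(X,X')\,\frac{a_X^i+a_{X'}^i}{2}.$$
Pinsker's inequality gives $\mathsf H(\frac{a+b}2)\ge\frac12\mathsf H(a)+\frac12\mathsf H(b)+\frac18\|a-b\|_1^2$. Combining this with the concavity of entropy and reversibility,
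$$\mathsf H_{i+1}-\mathsf H_i\ge\frac14\sum_{XX'}w(XX')\,\|a_X^i-a_{X'}^i\|_1^2,$$
where the sum is over edges whose endpoints have equal labels.

For the random index $i=\ell$, this sum has expectation at most $8w(Q)\ln s/t\le8\eta^2w(Q)$. By Cauchy–Schwarz and Fact 2.2, the edges in the sum with $f(X)\ne f(X')$ have expected weight at most $3\eta\,w(Q)$.

*A vertex usually lies in the container it selects.* Fix $\ell$. Let $\beta(X)$ be the fraction of $\mu(X)$ that goes to other labels. Consider a trajectory $X_0,\dots,X_\ell$ of $\widetilde P$. Each move has the same probability under $P$ and $\widetilde P$. Staying at $X$ is $1+\beta(X)$ times more likely under $\widetilde P$. So the trajectory is at most $e^A$ times more likely under $\widetilde P$, where $A=\sum_{i<\ell}\beta(X_i)$.

By stationarity, $\sum_X\mu(X)\,\mathbb E[A\mid X_0=X]=2\ell\,\mathrm{cut}_Q(\lambda)$. Markov's inequality then gives
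$$\sum_X\mu(X)\Pr[A>\ln s\mid X_0=X]\le\frac{2t}{\ln s}\,\mathrm{cut}_Q(\lambda)=O(\eta^{-2})\,\mathrm{cut}_Q(\lambda).$$

Call an ordered pair $(X,Y)$ *weak* if $P^\ell(X,Y)<s^{-3}$. For a weak pair, the trajectories from $X$ to $Y$ with $A\le\ln s$ have total probability at most $s\cdot s^{-3}$ under $\widetilde P$. Each $X$ can reach at most $s$ vertices $Y$. Hence
$$\sum_{(X,Y)\text{ weak}}\mu(X)\,a_X^\ell(Y)\le O(\eta^{-2})\,\mathrm{cut}_Q(\lambda)+\frac{2w(Q)}s .$$
Since $\mu(X)a_X^\ell(Y)=\mu(Y)a_Y^\ell(X)$, the same bound holds for the sum over pairs such that $(Y,X)$ is weak.

If neither order is weak, then $X$ lies in the container of $Y$ except with probability $2(1-s^{-3})^{s^4}\le2/s$. Given $\ell$, the clocks are independent of the sampled walks. So the vertices $X$ outside the container of $f(X)$ have expected total degree $O(\eta^{-2})\,\mathrm{cut}_Q(\lambda)+O(w(Q)/s)$.

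Let $\mathcal K$ make these vertices singletons and group all others by $f$. An edge cut by $\mathcal K$ is cut by $\lambda$, or is counted in the first part of the proof, or touches one of these singletons. As $1/s\le\eta$, the lemma follows. ∎

**Lemma 3.6.** *Every set output by Algorithm 2 is a subset of a container or of a set of $\mathcal P$. For every partition $\mathcal K$ that fits the containers, the expected cut of the output is at most*
$$2gq\,w(F_0)+(3/q)\,\mathrm{cut}_H(\mathcal K).$$

*Proof.* The first claim is immediate. An edge cut by the output either leaves a bought set or belongs to $F_{J+1}$. We bound the two kinds in turn.

We first show that $S_B^{j+1}\subseteq S_B^j$. Write $S=S_B^j$ and $S'=S_B^{j+1}$. The function $h_j-h_{j+1}$ is nondecreasing and $h_{j+1}$ is supermodular, so
$$h_j(S\cup S')-h_j(S)\ \ge\ h_{j+1}(S\cup S')-h_{j+1}(S)\ \ge\ h_{j+1}(S')-h_{j+1}(S\cap S')\ \ge\ 0 .$$
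Thus $S\cup S'$ maximizes $h_j$, and so $S'\subseteq S$.

Fix $e\in F_0$. If $e\in F_j$, let $z_j$ be $p_j$ times the number of containers $B$ with $e\in E(S_B^j)$. Otherwise let $z_j=0$. Then $z_0\le1$, and $z_{j+1}\le gz_j$ by the inclusion just proved.

Condition on the batches before $j$, and suppose $e\in F_j$. The edge survives batch $j$ with probability at most $e^{-z_j}$. So the conditional expectation of $z_{j+1}$ is at most $gz_je^{-z_j}\le g(1-e^{-z_j})$. This is at most $g$ times the probability that $e$ is removed in batch $j$. An edge is removed only once, so $\sum_j\mathbb E[z_j]\le1+g\le2g$.

A set $S$ bought in batch $j$ has $h_j(S)\ge h_j(\emptyset)=0$, that is, $\partial S\le q\,w(F_j\cap E(S))$. Charging its boundary to these edges shows that the bought sets have expected total boundary at most $2gq\,w(F_0)$.

Finally, let $K\in\mathcal K$ lie in a container $B$. The set $S=S_B^J$ is bought, because $p_J=1$. No edge of $F_{J+1}$ lies inside $S$, so
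$$h_J(S)\ \ge\ h_J(S\cup K)\ \ge\ h_J(S)+q\,w(F_{J+1}\cap E(K))-\partial K .$$
Hence $w(F_{J+1}\cap E(K))\le\partial K/q$. Summing over $K$ and adding the edges cut by $\mathcal K$ gives $w(F_{J+1})\le(1+2/q)\,\mathrm{cut}_H(\mathcal K)$. ∎

#### 3.1.3 Approximation guarantee

**Lemma 3.7.** *Algorithm 1 outputs sets of at most $2s$ vertices, and its expected cut is $O(\log s)\Lambda$.*

*Proof.* Consider a pass that starts with cut $\Phi$. Since $y\le2s^2$, we have $\eta=y^{-1/3}\ge1/s$. By Lemmas 3.5 and 3.6, given $Q$, the expected cut after step (c) is at most
$$\frac{2w(Q)}x+3x^2\Big(O(x^{-3})\,w(Q)+O(x^6)\,\mathrm{cut}_Q(\lambda)\Big).$$
After the contraction is undone, each set has at most $2s^5$ vertices. So step (d) adds $O(\log s)\Lambda$. By Lemma 3.4, there is an absolute constant $C$ such that the new cut $\Phi'$ satisfies
$$\mathbb E[\Phi']\le C\big(\mathbb E[\Phi]/x+x^8\Lambda\log s\big).$$

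We claim that $\mathbb E[\Phi]\le y\Lambda\log s$ throughout. This holds initially by Lemma 3.3. If it holds before a pass, then
$$\mathbb E[\Phi']\le2Cy^{8/9}\Lambda\log s\le y^{0.9}\Lambda\log s,$$
provided $y^*\ge\max\{(2C)^{90},2^9\}$. At termination $y<y^*$. ∎

### 3.2 MPC Implementation of Algorithm 1

**The initial partition.** Every vertex $v$ keeps a list of at most $s+1$ vertices, each with a value. It starts with $v$ itself, at value $\infty$, and its $s$ heaviest neighbors, valued by edge weight. In one step, $v$ reads the list of every $u$ on its own list. An entry $u'$ of that list becomes a candidate, whose value is the smaller of the values of $u$ at $v$ and of $u'$ at $u$. The vertex $v$ keeps the best value of each candidate and retains the $s+1$ best candidates.

Let $B_\theta(v,h)$ be the ball of $h$ hops around $v$ in $G_\theta$. After $j$ steps, for every $\theta$, the entries of value at least $\theta$ lie in $B_\theta(v,2^j)$, and there are $\min\{s+1,|B_\theta(v,2^j)|\}$ of them. This follows by induction. Restrict all lists to values at least $\theta$. Either one of the lists being combined is full, or all of them are complete balls and their union is $B_\theta(v,2^{j+1})$. So after $\lceil\log s\rceil$ steps, $v$ knows all of its components that have at most $s$ vertices.

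**One pass.** Steps (a) and (d) work on sets of size $s^{O(1)}$, each on one machine, and take $O(1)$ rounds.

For step (b), every vertex of $Q$ draws $s^4\ell$ independent lazy steps, using prefix sums over its edges. This defines $s^4$ sequences of $\ell$ random maps. Composing each sequence by pointer doubling gives the endpoints of the walks in $O(\log t)=O(\log x+\log\log s)$ rounds.

In step (c), each container is sent to a machine together with its induced edges and the degrees of its vertices. A batch takes $O(1)$ rounds, and there are $O(\log s/\log x)$ batches.

**All passes.** The values of $\log y$ decrease geometrically from $O(\log s)$ to a constant. So there are $O(\log\log s)$ passes, and the number of rounds is
$$\sum_{\text{passes}}O\Big(\log y+\log\log s+\frac{\log s}{\log y}\Big)=O(\log s).$$
Apart from the edge list, we store $s^{O(1)}$ words per vertex. Every local task fits on a machine if $c$ is small enough. Together with Lemma 3.7, this proves the first part of Theorem 3.1.

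### 3.3 A Constant Approximation

For the second part of Theorem 3.1, we start from the output of Algorithm 1 and use balls as containers. This avoids contraction, at the price of containers of quasi-polynomial size.

Let $G'$ be obtained from $G$ by deleting every edge that is not among the $s$ heaviest at both of its endpoints. At most $s$ edges at a vertex $v$ stay inside its class. So the edges outside the $s$ heaviest at $v$ weigh no more than the edges at $v$ cut by $\lambda$. The deleted weight is therefore at most $2\Lambda$.

Let $\mathcal P$ be the current partition, let $\Phi$ be its cut, and let $F_0$ be the edges of $G'$ that it cuts. Contracting $\mathcal P$ in $G'$ gives a graph $\Gamma$ of maximum degree at most $2s^2$. For each set of $\mathcal P$, take as a container the union of all sets within $r=O(\log s)$ hops of it in $\Gamma$. Both the container sizes and $\Delta$ are $2^{O(\log^2s)}$.

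Give the edges of $F_0$ length $1$ and all other edges length $0$. Apply Fact 2.1(a) inside each class of $\lambda$. If the constant in $r$ is large enough, the resulting partition $\mathcal K$ fits the containers and has $\mathrm{cut}_{G'}(\mathcal K)\le\Lambda+\Phi/200$.

Run Algorithm 2 on $G'$ and $\mathcal P$ with $g=2$ and $q=1/16$. Then split each output set optimally into sets of at most $s$ vertices, which adds at most $\Lambda$. By Lemma 3.6, the new expected cut in $G$ is at most
$$2\Lambda+\Phi/4+48(\Lambda+\Phi/200)+\Lambda\ \le\ \Phi/2+51\Lambda .$$
After $O(\log\log s)$ repetitions, the expected cut is $O(\Lambda)$.

The outcome of Algorithm 2 at a vertex depends only on the data and coins within $O(r\log\Delta)=O(\log^3s)$ hops in $\Gamma$. Such a ball has size $2^{O(\log^4s)}=n^{o(1)}$. We collect all these balls in $O(\log\log s)$ rounds by repeatedly doubling the radius (Lenzen & Wattenhofer, 2010), and simulate the batches locally. The additional $O((\log\log s)^2)$ rounds are within our budget. This completes the proof of Theorem 3.1. ∎

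*Proof of Theorem 1.2.* Let $\lambda$ attain $\mathrm{OPT}_s$. Apply Theorem 3.1 to the graph of positive pairs. Then cluster each set on one machine, by Fact 2.1(b) or, in the unrestricted case, optimally. The optima of the sets sum to at most the cost of $\lambda$, so the expected cost is as claimed. Running $O(\log n)$ copies in parallel and keeping the cheapest result gives high probability. ∎

## 4 Bounded Weights

The optimal clusters of a $W$-bounded instance can be arbitrarily large. We first remove the nearly perfect clusters. We then contract stars so that each remaining cluster corresponds to only $W^{O(1)}$ vertices, and apply Theorem 3.1. Finally, we repair the errors made by the stars.

Let $D(v)=w^+(v,V)$, and let $\mathrm{OPT}$ be the optimal cost. Put $s=W^4$. Let $\alpha=O(\log W)$ in the first part of Theorem 1.1, and $\alpha=O(1)$ in the second. Every call below to Fact 2.1(b) is on $W^{O(1)}$ vertices, and is replaced by exhaustive search in the second part. So these calls and Theorem 3.1 all have ratio at most $\alpha$.

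### 4.1 Removing Nearly Perfect Clusters

We use the main theorem of Cohen-Addad et al. (2021). For weights $\pm1$, it computes an $O(1)$-approximation with probability $1-1/n$, in $O(1)$ rounds and total memory $O(m\log n)$. The next lemma is in the spirit of the preclustering of Cohen-Addad et al. (2023).

**Lemma 4.1.** *With high probability, in $O(1)$ rounds one can find disjoint sets with two properties. Making them clusters costs at most $33\,\mathrm{OPT}$ on the pairs that touch them. The remaining vertices satisfy $\sum_vD(v)=O(W^3)\,\mathrm{OPT}$.*

*Proof.* For a set $B$, let $c_B(v)=w^+(v,V\setminus B)+w^-(v,B)$ and $e(B)=\sum_{v\in B}c_B(v)$. Note that $|c_B(v)-c_{B'}(v)|\le W|B\triangle B'|$ for any two sets.

Run the unweighted algorithm on the signs. It makes $O(\mathrm{OPT})$ mistakes, so its clusters satisfy $\sum_Be(B)=O(W)\,\mathrm{OPT}$. Let $\xi=1/(1000W)$. Call a cluster $B$ of size $b$ *clean* if $b\ge2$ and $e(B)\le\xi b^2$. For each clean $B$, output
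$$B'=\{v\in V: c_B(v)<D(v)/4\}.$$
A member of $B'$ sends more than $3/4$ of its positive weight to $B$. So these sets are disjoint and can be computed in $O(1)$ rounds.

An unclean cluster has total degree at most $e(B)+Wb(b-1)=O(W^2)e(B)$. For a clean one, $B\setminus B'$ has total degree at most $4e(B)$. This proves the second property.

Now fix a clean $B$. Every vertex satisfies $D(v)+c_B(v)\ge b-1\ge b/2$. Therefore:

- if $v\in B'$, then $D(v)>2b/5$ and $w^+(v,B)>3b/10$;
- if $v\notin B'$, then $c_B(v)\ge b/10$.

It follows that $|B'\setminus B|\le4\xi b$ and $|B\setminus B'|\le10\xi b$, so $W|B\triangle B'|\le b/50$. In particular, every $v\in B'$ has $w^-(v,B')\le D(v)/4+b/50\le D(v)$.

Let $\mathcal O$ be an optimal clustering. Let $C(v)$ be the cluster of $v$ in $\mathcal O$, and let $o(v)=c_{C(v)}(v)$, so that $\sum_vo(v)=2\,\mathrm{OPT}$. Extracting $B$ as a cluster cannot improve $\mathcal O$. So $\mathcal O$ pays at most $e(B)$ on the pairs touching $B$, and the extraction changes the status of at most $2e(B)$ pairs. Hence $\sum_{v\in B}|C(v)\triangle B|\le4\xi b^2$, and some $C\in\mathcal O$ has $W|C\triangle B|\le b/250$.

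Every $v\in B'\triangle C$ has $o(v)\ge D(v)/8$:

- if $v\in C\setminus B'$, then $o(v)\ge c_B(v)-b/250\ge c_B(v)/2\ge D(v)/8$;
- if $v\in B'\setminus C$, then $o(v)\ge w^+(v,C)\ge3D(v)/4-b/250\ge D(v)/8$.

Consider a pair touching $B'$ that we pay for and $\mathcal O$ does not. If it is positive, it has an endpoint in $B'\triangle C$. If it is negative, it lies inside $B'$ and has an endpoint in $B'\setminus C$. Charge the pair to that endpoint. Over all clean clusters, a charged vertex $v$ receives at most $2D(v)\le16\,o(v)$. The total cost is at most $\mathrm{OPT}+32\,\mathrm{OPT}$. ∎

From now on, $V$ and $D$ refer to the instance on the remaining vertices, whose optimum is at most $\mathrm{OPT}$. Vertices with $D(v)=0$ become singletons at no cost. Write $\mathrm{vol}=\sum_vD(v)=O(W^3)\,\mathrm{OPT}$.

### 4.2 Contracting Stars

We compare with the following labeling $\lambda$. In an optimal clustering of the remaining instance, a vertex $v$ in a cluster $C$ has $w^-(v,C)\le w^+(v,C)$. Hence $|C|\le2D(v)+1\le3D(v)$. Give a label of its own to every vertex with $D(v)>2W|C|$. More than half of the positive weight of such a vertex was already cut. The resulting labeling $\lambda$ therefore has three properties:

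- its cost is at most $3\,\mathrm{OPT}$;
- each class $K$ has $|K|\le3D(v)$ for all $v\in K$;
- the degrees within a class differ by a factor of at most $6W$.

The algorithm gives every vertex a clock. Each $v$ lets $f(v)$ be the neighbor selected by the vector $w^+(v,\cdot)/D(v)$. If $D(v)$ and $D(f(v))$ differ by a factor of more than $6W$, then $v$ is *dropped* and becomes a singleton. The *star* with center $u$ consists of the undropped vertices $v$ with $f(v)=u$. It has at most $D(u)$ members. Let $G^*$ be the graph obtained by contracting the nonempty stars.

For the analysis, define $\lambda'(u)=\lambda(u)$ if the clock of $u$ is among the $s$ smallest in its class. Otherwise let $\lambda'(u)$ be a new label. Labeling each star by its center makes $\lambda'$ an $s$-labeling of $G^*$. Call $v$ *misplaced* if $\lambda'(f(v))\ne\lambda(v)$, and let $M$ be the total degree of the misplaced vertices. Dropped vertices are misplaced, and $\mathrm{cut}_{G^*}(\lambda')\le\mathrm{cut}_G(\lambda)+M$.

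**Lemma 4.2.** $\mathbb E[M]=O(\mathrm{OPT})$.

*Proof.* Vertices that select a neighbor in another class contribute $2\,\mathrm{cut}_G(\lambda)$ in expectation. Now condition on $f(v)=u$, where $u$ lies in the class $K$ of $v$. By Fact 2.2, the clock $T_u$ has mean at most $W/D(v)$. Given $T_u$, each other clock is conditioned only to exceed some threshold, so it is smaller than $T_u$ with probability at most $T_u$. The expected number of smaller clocks in $K$ is thus at most $|K|W/D(v)\le3W$. By Markov's inequality, $v$ is misplaced with conditional probability at most $3W/s$. These cases contribute $3W\,\mathrm{vol}/s=O(\mathrm{OPT})$. ∎

Apply Theorem 3.1 to $G^*$. In each resulting set, solve the multicut problem that separates all pairs of stars whose centers' degrees differ by a factor of more than $6W$. The labeling $\lambda'$ is a feasible solution to it. We call the resulting unions of stars *blocks*. The dropped vertices and the edges between blocks cost $O(\alpha)\,\mathrm{OPT}$ in expectation.

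A block $Z$ has at most $2s$ stars. So $|Z|\le2s(6W)^2D(v)$ for every $v\in Z$, and
$$\sum_Z|Z|^2\le72sW^2\,\mathrm{vol}=O(W^9)\,\mathrm{OPT}.\tag{1}$$
Since $\mathrm{vol}\le2Wm$, we can list all pairs inside blocks using memory $mW^{O(1)}$.

### 4.3 Clustering the Blocks

A block $Z$ of size $z$ need not fit on a machine. Let $\pi$ be a partition of its stars, and let $N_\pi$ be the set of negative pairs of vertices that lie in the same part of $\pi$. For $Y\subseteq Z$, define
$$\psi(\pi,Y)=\mathrm{cut}(\pi)+\sum_{v\in Y}D(v)+\sum_{uv\in N_\pi,\ u,v\notin Y}w^-(uv),$$
where $\mathrm{cut}(\pi)$ is the positive weight between the parts of $\pi$. This bounds the cost inside $Z$ of making the vertices of $Y$ singletons and clustering the rest by $\pi$.

The next lemma combines a standard primal-dual method for vertex cover (cf. Khuller et al., 1994) with sampling for dense instances (cf. Alon et al., 2003).

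**Lemma 4.3.** *Let $\zeta=W^{-10}$. In $O(\log W)$ rounds one can cluster $Z$ at expected cost at most $4\alpha\min_{\pi,Y}\psi(\pi,Y)+10\zeta Wz^2$.*

*Proof.* *Choosing $Y$ for a given $\pi$.* Let $r=\lceil\log(1/\zeta)\rceil$, and set $y_{uv}=2^{-r}w^-(uv)$ for $uv\in N_\pi$. The *load* of $v$ is $\sum_uy_{uv}$.

First put into $Y$ all vertices whose load exceeds $D(v)$, and reset $y$ to zero on their pairs. These vertices have total degree at most $\zeta Wz^2$. Then repeat the following $r$ times: add to $Y$ every vertex whose load is at least $D(v)/2$, and double $y$ on every pair with no endpoint in $Y$.

After the first step, no load ever exceeds $D(v)$. At the end $y\le w^-$, with equality on the pairs of $N_\pi$ that avoid $Y$. Call the final vector $y^\pi$, extended by zero to all other pairs, and let $|y^\pi|$ be its sum. Then
$$\psi(\pi,Y)\le\mathrm{cut}(\pi)+4|y^\pi|+\zeta Wz^2.\tag{2}$$

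*Choosing $\pi$.* Sample $v_1,\dots,v_k$ independently and uniformly from $Z$, where $k$ is a large constant times $s^2/\zeta^3$. For $I\subseteq\{1,\dots,k\}$, define
$$\widehat\psi(\pi,I)=\mathrm{cut}(\pi)+\frac zk\sum_{i\in I}D(v_i)+\frac{z^2}{k^2}\sum_{\substack{i<j;\ i,j\notin I\\ v_iv_j\in N_\pi}}w^-(v_iv_j).$$

Minimizing $\widehat\psi$ is a correlation clustering problem on the stars and the $k$ sample points. Stars are joined as in $G^*$. Point $i$ is joined to its star with weight $(z/k)D(v_i)$. Points $i$ and $j$ are joined with weight $-(z/k)^2w^-(v_iv_j)$. Any clustering of this instance yields a pair $(\pi,I)$ of no greater value, where $I$ consists of the points separated from their stars. Conversely, every pair $(\pi,I)$ yields a clustering of the same value.

So one machine finds an $\alpha$-approximate minimizer $(\widehat\pi,\widehat I)$. We use $\widehat\pi$ and choose $Y$ as above. Restricting any fixed $(\pi,Y)$ to the sample gives expected value at most $\psi(\pi,Y)$. Hence
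$$\mathbb E[\widehat\psi(\widehat\pi,\widehat I)]\le\alpha\min_{\pi,Y}\psi(\pi,Y).\tag{3}$$

*The sample does not underestimate.* Fix $\pi$. The entries of $y^\pi$ lie in $[0,W]$. By the inequalities of Hoeffding and McDiarmid, with probability at least $1-(k+1)e^{-\zeta^2k/2}$ we have
$$\frac zk\sum_{j\ne i}y^\pi_{v_iv_j}\le D(v_i)+\zeta Wz\quad\text{for all }i,\qquad\frac{z^2}{k^2}\sum_{i<j}y^\pi_{v_iv_j}\ge|y^\pi|-\zeta Wz^2 .$$
For the second bound, the left side has mean $(1-1/k)|y^\pi|$, and changing one sample changes it by at most $Wz^2/k$.

There are at most $(2s)^{2s}$ partitions $\pi$. So with probability at least $1-\zeta$, these bounds hold for all of them. In that case, apply the first bound to each $i\in I$ and use $w^-\ge y^\pi$ on the pairs that avoid $I$. This gives
$$\widehat\psi(\pi,I)\ge\mathrm{cut}(\pi)+|y^\pi|-2\zeta Wz^2\qquad\text{for all }\pi\text{ and }I.$$
By (2), our cost is then at most $4\widehat\psi(\widehat\pi,\widehat I)+9\zeta Wz^2$. In the remaining case it is at most $Wz^2$. Taking expectations and using (3) proves the lemma. ∎

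*Proof of Theorem 1.1.* In each block, consider the partition $\pi$ given by $\lambda'$ and the set $Y$ of misplaced vertices. Two vertices outside $Y$ that lie in the same part of $\pi$ have the same label under $\lambda$. So the values of $\psi$ sum to at most $\mathrm{cut}_{G^*}(\lambda')+M+3\,\mathrm{OPT}$. By Lemma 4.2, this has expectation $O(\mathrm{OPT})$. By (1), the additive errors in Lemma 4.3 also sum to $O(\mathrm{OPT})$.

Adding the costs from Sections 4.1 and 4.2, the expected total is $O(\alpha)\,\mathrm{OPT}$. The calls to Theorem 3.1 and Lemma 4.3 take $O(\log W)$ rounds, and everything else takes $O(1)$. Each local task has size $W^{O(1)}$, or $n^{o(1)}$ in the second part of the theorem. For high probability, we run everything after Lemma 4.1 in $O(\log n)$ parallel copies and keep the cheapest clustering. ∎

## 5 Lower Bound

We shrink cycles repeatedly, following the lower bound of Behnezhad et al. (2019) for connectivity.

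*Proof of Theorem 1.3.* We prove both claims together, with $s=W$. Suppose an $R$-round algorithm has either guarantee, and let $\ell=W^{\varepsilon/2}$. Let $H$ be a graph with maximum degree at most $2$, at most two components, and $N$ vertices, where $n^\delta<N\le n$.

Delete each edge of $H$ independently with probability $1/\ell$. Give the surviving edges weight $W$, pad to $n$ vertices, and give all other pairs weight $-1$.

Consider the following clustering. Each component $K$ of the surviving edges is a cluster if $|K|\le W$, and is split into singletons otherwise. The padding vertices are singletons. In both cases $K$ costs at most $|K|^2$. The component of a given vertex has expected size at most $2\ell$, so $\mathbb E[\mathrm{OPT}_W]\le2\ell N$.

With probability at least $2/3-1/5$, three things hold: at most $10N/\ell$ edges are deleted, $\mathrm{OPT}_W\le20\ell N$, and the algorithm succeeds. Its output then costs at most $20WN/\ell$, so it cuts at most $20N/\ell$ surviving edges. A vertex in a cluster of more than $W$ vertices lies in at least $W-2$ negative pairs inside that cluster. So there are only $O(N/\ell)$ such vertices.

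Send each cluster of at most $W$ vertices to a machine, and contract the components of $H$ inside it. This always preserves the number of components and the degree bound. In the event above it leaves $O(N/\ell)$ edges, and hence $O(N/\ell)$ vertices. Keeping the best of $O(\log n)$ parallel trials makes this happen with high probability.

Start from one cycle or two cycles on $n$ vertices. After $O(\log n/\log W)$ such phases, the graph fits on one machine, which counts its components. The conjecture gives $(R+O(1))\log n/\log W=\Omega(\log n)$, and therefore $R=\Omega(\log W)$. ∎

The instances in this proof use only the weights $W$ and $-1$, so the lower bound holds already for LambdaCC.

## 6 Conclusions and Future Work

Under the one-versus-two-cycles conjecture, weighted correlation clustering takes $\Theta(\log W)$ rounds in the sublinear regime, for every target ratio from $O(\log W)$ to $W^{1-\varepsilon}$ and every $W$ up to a small power of $n$.

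Our method needs sets of $W^{O(1)}$ or $s^{O(1)}$ vertices to fit on one machine. It therefore does not give an $O(\log n)$-approximation in $O(\log n)$ rounds when both the weights and the cluster sizes are unrestricted. We leave this open, as well as whether the constant ratio extends to all $W\le n^{c\delta}$. We have not optimized the constants or the exponents, and we have not evaluated the algorithm experimentally.
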